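# Short Proofs for Geometric Policy Composition

Claude

*Autonomous unpublished manuscript*

## Abstract

Thakoor et al. (2022) base geometric policy composition on three theorems: switching policies can be evaluated by composing geometric horizon models, acting greedily over a suffix-closed set of such policies improves on all of them, and cross-entropy temporal-difference (CETD) learning of the models converges. We give simpler, self-contained proofs of all three, with no added assumptions. The evaluation theorem follows by changing the order in which some coins are tossed, without induction or matrix inversion. The other two follow by examining the worst state-action pair. For CETD, the key is to choose this pair *after* summing its errors over time. This removes the need for stationary distributions, communicating classes, Perron–Frobenius theory and martingale convergence, and it also gives a finite-time bound.

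## 1. Introduction

Reusing known behaviours is a basic aim of reinforcement learning. Thakoor et al. (2022) show that an agent with predictive models of a few base policies can evaluate the non-Markov policies that switch between them at geometric times, and can then improve on all of these at once. They also show that the models can be learnt by bootstrapping.

Two of their three proofs take considerable work. The main evaluation result is proved by induction on the number of policies, computing several conditional distributions of geometric times along the way. The convergence result is first proved by a supermartingale argument, assuming a stationary distribution of full support. That assumption is then removed by induction over the communicating classes of the Markov chain, using a Perron–Frobenius eigenvector for each transient class.

This paper shows that none of these steps is needed. Our contributions are:

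- A proof of the *evaluation theorem* (their Theorem 3.2) in which the switching policy and the composed models are read off from one random experiment. It also covers action-dependent rewards and unequal switching probabilities (Section 3).
- A proof of the *improvement theorem* (their Theorem 4.2) with no case distinction or operator iteration. The original is already short, so the saving here is small (Section 4).
- A proof of the *convergence theorem* (their Theorem 6.3) by a telescoping sum, treating all finite Markov chains at once (Section 5).

The main text gives the statements and ideas, and the appendices give complete proofs. No result of Thakoor et al. (2022) is assumed.

## 2. Background

Consider a Markov decision process with finite state space $\mathcal X$, finite action space $\mathcal A$, transition kernel $P$, expected rewards $r(x,a)$ and discount $\gamma\in[0,1)$. Write $\mathbb P^\pi_{x,a}$ for the law of the trajectory $(X_t,A_t)_{t\ge0}$ that starts at $(x,a)$ and then follows $\pi$, and let
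$$Q^\pi(x,a)=\mathbb E^\pi_{x,a}\Big[\sum_{t\ge0}\gamma^t r(X_t,A_t)\Big].$$
For a Markov policy $\pi$, put $r^\pi(x)=\sum_a\pi(a|x)r(x,a)$. A policy is *optimal* if its Q-function dominates that of every Markov policy.

### 2.1 Generalised policy improvement

A Markov policy $\pi'$ is *greedy* for $Q:\mathcal X\times\mathcal A\to\mathbb R$ if each $\pi'(\cdot|x)$ is supported on the maximisers of $Q(x,\cdot)$. Generalised policy improvement (Barreto et al., 2017) selects a policy that is greedy for the pointwise maximum of several Q-functions.

### 2.2 Geometric horizon models

**Definition 2.1** (Janner et al., 2020). The *geometric horizon model* (GHM) of a Markov policy $\pi$ with parameter $\beta\in[0,1)$ is
$$\mu^\pi_\beta(y|x,a)=\sum_{t\ge1}(1-\beta)\beta^{t-1}\,\mathbb P^\pi_{x,a}(X_t=y).\tag{1}$$

In words, this is the law of the final state when we start at $(x,a)$, follow $\pi$, and stop with probability $1-\beta$ after each transition.

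## 3. Evaluating switching policies by reordering coin tosses

**Definition 3.1.** A *geometric switching policy* (GSP)
$$\nu=\pi_1\xrightarrow{\alpha_1}\cdots\xrightarrow{\alpha_{n-1}}\pi_n$$
is specified by Markov policies $\pi_1,\dots,\pi_n$ and probabilities $\alpha_1,\dots,\alpha_{n-1}\in(0,1]$. We set $\alpha_n=0$. The policy starts in phase $1$, and in phase $m$ it draws actions from $\pi_m$. After each transition in phase $m$, and before its next action, it moves to phase $m+1$ with probability $\alpha_m$. Its value $Q^\nu(x,a)$ is the expected return from $x$ when the first action is set to $a$.

For $m=1,\dots,n$, define
$$\beta_m=\gamma(1-\alpha_m),\qquad c_m=\frac{\gamma-\beta_m}{1-\beta_m},\qquad w_m=c_1\cdots c_{m-1}(1-c_m),$$
so that $\beta_n=\gamma$ and $c_n=0$. The expected reward at a state entered during phase $m$ is given by
$$r_m=(1-\alpha_m)r^{\pi_m}+\alpha_m r^{\pi_{m+1}}\quad(m<n),\qquad r_n=r^{\pi_n}.$$
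If rewards depend only on the state, then $r_m=r$ for every $m$.

> **Theorem 3.2.** Starting from $(X^{(0)},A^{(0)})=(x,a)$, sample in turn
> $$X^{(m)}\sim\mu^{\pi_m}_{\beta_m}(\cdot|X^{(m-1)},A^{(m-1)})\quad(1\le m\le n),\qquad A^{(m)}\sim\pi_{m+1}(\cdot|X^{(m)})\quad(1\le m<n).$$
> Then
> $$r(x,a)+\frac{\gamma}{1-\gamma}\sum_{m=1}^n w_m\,r_m(X^{(m)})$$
> is an unbiased estimator of $Q^\nu(x,a)$.

When $\alpha_1=\dots=\alpha_{n-1}=\alpha$ and $\beta=\gamma(1-\alpha)$, the weights are
$$w_m=\frac{1-\gamma}{1-\beta}\Big(\frac{\gamma-\beta}{1-\beta}\Big)^{m-1}\quad(m<n),\qquad w_n=\Big(\frac{\gamma-\beta}{1-\beta}\Big)^{n-1}.$$
This gives Theorem 3.2 of Thakoor et al. (2022), whose $X'$ is our $X^{(n)}$, together with the action-dependent version in their Appendix F. The extension to unequal $\alpha_m$ is due to Farebrother et al. (2026).

The idea is to view discounting as random halting, so that a phase ends either by a switch or by a halt. *When* it ends is independent of *why* it ends. We may therefore run all the phases first, which produces the states $X^{(m)}$, and decide afterwards which phase ended in the halt, which produces the weights $w_m$. The proof is in Appendix A.1.

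## 4. Improving over switching policies

**Definition 4.1.** A set $\Pi$ of GSPs is *suffix-closed* if deleting the first phase of any member with at least two phases gives another member.

> **Theorem 4.2** (Thakoor et al., 2022). Let $\Pi$ be a non-empty suffix-closed set of GSPs, and let $\pi'$ be greedy for $\bar Q=\sup_{\nu\in\Pi}Q^\nu$. Then $Q^{\pi'}\ge\bar Q$ at every state-action pair. If $Q^{\pi'}=\bar Q$, then $\pi'$ is optimal.

After one transition, a member of $\Pi$ continues as a member of $\Pi$. It follows that the largest amount $\delta$ by which $\bar Q$ exceeds $Q^{\pi'}$ satisfies $\delta\le\gamma\delta$. The proof is in Appendix A.2.

## 5. Learning the models

Fix a Markov policy $\pi$. Write $z=(x,a)$, and regard $\mu(z)=\mu^\pi_\gamma(\cdot|z)$ as a vector in $\mathbb R^{\mathcal X}$. Tabular CETD starts from arbitrary logits $\phi_0(z)\in\mathbb R^{\mathcal X}$ and estimates $\mu(z)$ by $\mu_k(z)=\operatorname{softmax}\phi_k(z)$. At iteration $k$, for each $z$, it draws fresh samples
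$$X'\sim P(\cdot|z),\qquad A'\sim\pi(\cdot|X'),\qquad X''\sim\mu_k(X',A'),$$
and updates
$$\phi_{k+1}(z)=\phi_k(z)+\varepsilon_k g_k(z),\qquad g_k(z)=(1-\gamma)e_{X'}+\gamma e_{X''}-\mu_k(z).\tag{2}$$
Here $e_y$ is the indicator vector of $y$, and $(\varepsilon_k)$ is a sequence of non-negative step sizes.

> **Theorem 5.1.** For every $z$ and every $L\ge1$,
> $$\sum_{k<L}\varepsilon_k\,\mathbb E\|\mu_k(z)-\mu(z)\|_2^2\le\frac{1}{1-\gamma}\Big(\max_{z'}\mathrm{KL}\big(\mu(z')\,\|\,\mu_0(z')\big)+\sum_{k<L}\varepsilon_k^2\Big).\tag{3}$$
> If $\sum_k\varepsilon_k=\infty$ and $\sum_k\varepsilon_k^2<\infty$, then almost surely $\mu_k(z)\to\mu(z)$ for all $z$.

The second assertion is Theorem 6.3 of Thakoor et al. (2022). The bound (3) is the intermediate step in our proof.

The difficulty in this theorem is that the update at $z$ inherits errors from the successors of $z$. The original proof controls these errors at each iteration by weighting the pairs, and finding suitable weights requires the structure theory of the chain. We instead sum over iterations first. The pair with the largest *accumulated* error has no successor worse than itself, so the discount absorbs what it inherits. The proof is in Appendix B.

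## 6. Related work

The closest work is Thakoor et al. (2022), which builds on the $\gamma$-models of Janner et al. (2020) and on generalised policy improvement (Barreto et al., 2017). Farebrother et al. (2026, Theorem 1 and Lemma 1) extend the evaluation theorem to unequal switching probabilities. Stojanovic and Proutiere (2026) study switching at hitting times instead.

Treating discounting as halting is classical (Derman, 1970; Puterman, 1994), as is the independence of the time and cause of the first of two memoryless events. Farebrother et al. (2026) use the competition between halting and switching to explain the quantities $\beta_m$ and $w_m$ informally. Appendix A.1 turns that picture into an exact coupling. Our comparison with their paper rests on its statements and main-text discussion, and not on its appendix. For a single policy, the coupling reduces to the fact that a geometric sum of geometric variables is geometric, which Thakoor et al. (2022) prove with generating functions.

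The argument in Appendix A.2 is the usual maximum-norm argument of dynamic programming. It uses the same one-step decomposition as the original proof. The interruption theorem for options (Sutton et al., 1999) is an earlier result of a similar kind.

For CETD, we keep the choice of Thakoor et al. (2022) to measure progress by KL divergence, but drop their weighted $L^2$ contraction, which is of the type used by Tsitsiklis and Van Roy (1997). Our one-step KL inequality is the standard estimate for exponentiated gradient and mirror descent (Kivinen and Warmuth, 1997; Beck and Teboulle, 2003). The passage from a finite weighted sum to convergence is a version of a lemma of Alber et al. (1998); see also Bertsekas and Tsitsiklis (2000). We prove both facts where they are used. What we add is the maximum over accumulated errors. We know of no earlier proof of this theorem besides the original.

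## 7. Conclusions, limitations, and future work

The guarantees for geometric policy composition follow from one coupling and two maximum arguments. The coupling needs switching probabilities that do not depend on the state. The convergence proof, like the original, concerns synchronous tabular updates, and we make no claim that (3) is sharp. It would be interesting to extend the accumulated-error argument to updates along a single trajectory.

# Appendices

- Appendix A proves the evaluation and improvement theorems.
- Appendix B proves the convergence theorem.

The three proofs are independent of one another.

## A. Proofs for evaluation and improvement

### A.1 Proof of Theorem 3.2

**Discounting as halting.** Run $\nu$ from $(x,a)$. After each transition, and before the switching decision, halt independently with probability $1-\gamma$. Let $T$ be the halting time and $N$ the phase in which the halt occurs. Since $\gamma^t=\frac{\gamma}{1-\gamma}\mathbb P(T=t)$ for $t\ge1$, the definitions of $Q^\nu$ and $r_m$ give
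$$Q^\nu(x,a)=r(x,a)+\frac{\gamma}{1-\gamma}\,\mathbb E[r_N(X_T)].\tag{4}$$

**Two coins.** Each transition in phase $m$ is followed by one of three outcomes, whose probabilities do not depend on the history:
$$\text{stay: }\ \beta_m,\qquad\text{switch: }\ \gamma\alpha_m=(1-\beta_m)c_m,\qquad\text{halt: }\ 1-\gamma=(1-\beta_m)(1-c_m).$$
We therefore obtain the same process from two independent coins. The first is tossed after every transition and ends the phase with probability $1-\beta_m$. The second is tossed once, when the phase ends, and says "switch" with probability $c_m$ and "halt" otherwise.

**Reordering.** The second coins determine only how many phases are used, so we may toss them last. That is, run all $n$ phases using only the first coins. Then toss the $n$ second coins, and cut the run at the end of the first phase whose coin says "halt". Such a phase exists because $c_n=0$.

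In the uncut run, phase $m$ follows $\pi_m$ and stops with probability $1-\beta_m$ after each transition. By Definition 2.1, the final states of the phases are a sample of $X^{(1)},\dots,X^{(n)}$. The index $N$ depends only on the second coins, so it is independent of these states and has
$$\mathbb P(N=m)=c_1\cdots c_{m-1}(1-c_m)=w_m.$$
As $X_T=X^{(N)}$, we get $\mathbb E[r_N(X_T)]=\sum_m w_m\,\mathbb E[r_m(X^{(m)})]$. Substituting in (4) proves the theorem. $\square$

### A.2 Proof of Theorem 4.2

Let $\delta=\max_{x,a}(\bar Q-Q^{\pi'})(x,a)$ and $V(y)=\sum_b\pi'(b|y)Q^{\pi'}(y,b)$. Since $\pi'$ is greedy, for all $(y,b)$ we have
$$\bar Q(y,b)\le\sum_{b'}\pi'(b'|y)\bar Q(y,b')\le V(y)+\delta.\tag{5}$$
After one transition, any $\nu\in\Pi$ continues as a random GSP $\nu^+$, which is either $\nu$ or its suffix and so belongs to $\Pi$. Hence
$$
\begin{aligned}
Q^\nu(x,a)&=r(x,a)+\gamma\,\mathbb E[Q^{\nu^+}(X_1,A_1)]\\
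&\le r(x,a)+\gamma\,\mathbb E[V(X_1)+\delta]=Q^{\pi'}(x,a)+\gamma\delta.
\end{aligned}\tag{6}
$$
Taking the supremum over $\nu,x,a$ gives $\delta\le\gamma\delta$, so $\delta\le0$.

Now suppose $\bar Q=Q^{\pi'}$, so that (5) gives $Q^{\pi'}(y,b)\le V(y)$. For any Markov policy $\pi$, put $\delta_\pi=\max(Q^\pi-Q^{\pi'})$. Then $Q^\pi(y,b)\le V(y)+\delta_\pi$, and the calculation (6) with $\nu=\nu^+=\pi$ gives $\delta_\pi\le\gamma\delta_\pi$. Thus $\delta_\pi\le0$, and $\pi'$ is optimal. $\square$

## B. Proof of CETD convergence (Theorem 5.1)

Define
$$\Delta_k(z)=\mu_k(z)-\mu(z),\qquad v_k(z)=\|\Delta_k(z)\|_2^2,\qquad D_k(z)=\mathrm{KL}\big(\mu(z)\,\|\,\mu_k(z)\big).$$
A softmax has positive entries, so $0\le D_k(z)<\infty$ even if $\mu(z)$ has zero entries. For $z'=(x',a')$, let $K(z,z')=P(x'|z)\pi(a'|x')$, which is a stochastic matrix.

Splitting off the term $t=1$ in (1) gives $\mu(z)=(1-\gamma)P(\cdot|z)+\gamma\sum_{z'}K(z,z')\mu(z')$. Let $\mathscr F_k$ be the history before the samples of iteration $k$ are drawn. Then (2) yields
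$$\mathbb E[g_k(z)\mid\mathscr F_k]=\gamma\sum_{z'}K(z,z')\Delta_k(z')-\Delta_k(z).\tag{7}$$

**One update.** Fix $k$ and $z$. Put $g=g_k(z)$, whose entries lie in $[-1,1]$, and $p_t=\operatorname{softmax}(\phi_k(z)+tg)$ for $t\ge0$. Differentiating gives
$$\dot p_t(y)=p_t(y)\big(g(y)-\langle p_t,g\rangle\big),\qquad\text{so}\qquad\|\dot p_t\|_1\le2.$$
Consequently,
$$\frac{d}{dt}\mathrm{KL}\big(\mu(z)\,\|\,p_t\big)=\langle p_t-\mu(z),g\rangle\le\langle\Delta_k(z),g\rangle+2t,$$
$$\Big|\frac{d}{dt}\|p_t-\mu(z)\|_2^2\Big|=2\,|\langle p_t-\mu(z),\dot p_t\rangle|\le4.$$
Integrating over $0\le t\le\varepsilon_k$, we obtain
$$D_{k+1}(z)-D_k(z)\le\varepsilon_k\langle\Delta_k(z),g_k(z)\rangle+\varepsilon_k^2,\tag{8}$$
$$|v_{k+1}(z)-v_k(z)|\le4\varepsilon_k.\tag{9}$$

**The largest accumulated error.** By (7) and the inequality $2\langle\Delta_k(z),\Delta_k(z')\rangle\le v_k(z)+v_k(z')$,
$$\mathbb E\big[\langle\Delta_k(z),g_k(z)\rangle\mid\mathscr F_k\big]\le\gamma\sum_{z'}K(z,z')\frac{v_k(z)+v_k(z')}{2}-v_k(z).$$
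Let $S(z)=\sum_{k<L}\varepsilon_k\mathbb E[v_k(z)]$. Take expectations in (8), sum over $k<L$, and use $D_L(z)\ge0$ to get
$$S(z)\le\gamma\sum_{z'}K(z,z')\frac{S(z)+S(z')}{2}+D_0(z)+\sum_{k<L}\varepsilon_k^2.$$
At a pair $z$ that maximises $S$, the first term on the right is at most $\gamma S(z)$. Therefore
$$(1-\gamma)\max_z S(z)\le\max_z D_0(z)+\sum_{k<L}\varepsilon_k^2,$$
which is (3).

**Convergence.** Assume the step-size conditions, fix $z$, and write $v_k=v_k(z)$. Letting $L\to\infty$ in (3) shows that $\sum_k\varepsilon_kv_k$ has finite expectation, so it is almost surely finite. By (9),
$$|v_{k+1}^2-v_k^2|\le2v_k|v_{k+1}-v_k|+|v_{k+1}-v_k|^2\le8\varepsilon_kv_k+16\varepsilon_k^2.$$
The right-hand side is almost surely summable, so $v_k^2$ converges, and hence so does $v_k\ge0$. Since $\sum_k\varepsilon_k=\infty$ and $\sum_k\varepsilon_kv_k<\infty$, the limit is $0$. There are finitely many pairs $z$, so almost surely this holds for all of them. $\square$
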